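# Predictability Bounds for Influence Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Independent Cascade (IC) and Linear Threshold (LT) models, the $\tau$-step reachability of a seed set has variance at most $\tau IM$, where $I$ is the influence of the set and $M$ is the largest influence of a node. Sadeh, Cohen and Kaplan gave this bound and showed that the factor $\tau$ is necessary. We ask how much of the variance can be foreseen by an observer who sees the random choices of a random $\rho$ fraction of the nodes.

The answer depends on how the diffusion is simulated. If the observer sees live edges, then on every network the best forecast has variance at most $\rho(1-\rho)^{-2}IM$, regardless of $\tau$. On acyclic networks the worst case is exactly $(\rho+\dots+\rho^\tau)IM$. If the observer sees LT thresholds, which generate the same diffusion, the worst case is exactly $\rho\tau IM$.

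The separation extends to influence maximization on $n$ nodes. Seeing the live edges of 99% of the nodes improves the optimum by at most a factor polylogarithmic in $n$. Seeing the thresholds of 1% of the nodes can improve it by $n^{\Omega(1)}$. Our tools include an extension of the Schramm–Steif revealment inequality to all moments.

## 1 Introduction

A diffusion in a network starts from a set of seed nodes and spreads in random steps. Influence maximization (IM), as formulated by Kempe, Kleinberg and Tardos [6], asks for $s$ seeds whose expected spread is largest. The actual spread can be far from its expectation: the same seed may usually reach almost nobody and occasionally start a large cascade.

We consider *independent live-edge models* on a directed graph with node set $V$, where $|V|=n\ge2$. Each node $v$ has a weight $w(v)\geq0$ and independently draws a set $\omega_v$ of live incoming edges from an arbitrary distribution. The vector $\omega$ is a *simulation*. For $\tau\ge1$, the *reachability* $R^\tau(T)$ is the total weight of the nodes reached from $T$ by live paths of length at most $\tau$. The *influence* is $I^\tau(T)=\mathbb E R^\tau(T)$, and $\mathrm{OPT}_s=\max_{|S|\le s}I^\tau(S)$. Taking $\tau=n-1$ gives unrestricted diffusion.

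IC is the case in which all edges are independent. An LT model has edge weights $b_{uv}\ge0$ with $\sum_u b_{uv}\le1$, and it can be simulated in two standard ways:

- In a *live-edge simulation*, $v$ picks at most one incoming edge, choosing $(u,v)$ with probability $b_{uv}$.
- In a *threshold simulation*, $v$ draws a uniform $\theta_v\in[0,1]$. It becomes active once the edges from its active neighbors have total weight at least $\theta_v$.

For every seed set, the two diffusions have the same distribution [6].

Fix $T$ and abbreviate
$$R=R^\tau(T),\qquad I=I^\tau(T),\qquad M=\max_{v\notin T}I^{\tau-1}(v).$$
Sadeh, Cohen and Kaplan [11] derived their sample complexity bounds for IM from the inequality
$$\operatorname{Var}R\le\tau IM, \tag{1}$$
and showed that it is tight up to a constant.

The question we study is whether the fluctuations behind the factor $\tau$ can be predicted from part of a simulation. Let $U$ contain each node independently with probability $\rho$, and put $\eta=1-\rho$. An observer sees $U$ and the choices of its nodes. The best mean-square prediction of the reachability is the *forecast*
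$$Z(T)=\mathbb E[R^\tau(T)\mid U,\omega_U].$$
Its variance is the part of $\operatorname{Var}R$ that the observation explains. An observer who selects the seeds after looking improves on ordinary IM by the factor
$$\mathrm{Gain}_s=\mathbb E\Big[\max_{|S|\le s}Z(S)\Big]\Big/\mathrm{OPT}_s .$$
For threshold simulations we use the same definitions with $\theta_U$ in place of $\omega_U$.

### Contributions and overview

The following table lists our worst-case bounds.

| What is observed | $\operatorname{Var}Z(T)/(IM)$ | Gain |
|---|---|---|
| The whole simulation ($\rho=1$) | $\tau$ | $\Omega(\sqrt n)$ |
| Live edges, any graph | at most $\rho/\eta^2$ | $O(\eta^{-2}\log^4 n)$ |
| Live edges, acyclic graph | exactly $\rho+\dots+\rho^\tau$ | $O(\eta^{-1}\log n)$ and $\Omega(\eta^{-1})$ |
| LT thresholds | exactly $\rho\tau$ | $\Omega(n^{\rho/48})$ |

Thus hiding the live edges of any constant fraction of the nodes removes the factor $\tau$. Whenever (1) is tight up to a constant, the other nodes explain only an $O(1/\tau)$ fraction of the variance. The lower bounds in the last row hold on acyclic LT models, whose live-edge simulations obey the third row. Predictability is therefore not determined by the distribution of the diffusion.

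Section 2 reviews related work, and Section 3 expresses reachability through decision trees. Sections 4 and 5 give variance and tail bounds for forecasts, and Section 6 bounds the gain for every seed set size. Section 7 treats thresholds. Section 8 gives two consequences for influence oracles. The longer proofs are in the appendix.

## 2 Related work

The closest results on diffusion are (1) and the recent tail bound of Spaeh, Haris, Ene and Nguyen [13] for IC. Both pass to forecasts by Jensen's inequality, but both keep the factor $\tau$. Martin et al. [8] studied limits on cascade prediction using data and simulations. Eckles et al. [5] studied how much network information is needed for seeding. In our setting the model is known, and only its random choices are hidden.

Our question is one of *noise sensitivity* in the sense of Benjamini, Kalai and Schramm [1]. Sharp results are known for particular systems, such as the components of critical random graphs [7]. Our bounds assume neither symmetry nor criticality.

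Schramm and Steif [12, Theorem 1.8] proved that if a randomized decision tree computes $f$ while reading each bit with probability at most $\delta$, then the degree-$k$ Fourier weight of $f$ is at most $k\delta\|f\|^2$. Our variance bound for general graphs adapts their argument to a weighted sum of trees. These trees are the reverse reachability searches of Cohen [4] and Borgs et al. [2]. We add two tools: the factor $k$ disappears when the trees share a query order, and there is a bound on every moment when they do not.

We also use the hybrid argument of O'Donnell, Saks, Schramm and Servedio [10], and the minimax argument by which Cheng, Jiang, Munagala and Wang [3] construct stable lotteries over committees.

## 3 Preliminaries

**Orthogonal expansions.** We use standard facts about product spaces [9, Chapter 8]. For each node, fix an orthonormal basis of the functions of $\omega_v$ that includes the constant $1$. The products $\chi_\alpha$ of these functions form an orthonormal basis. The *support* of $\alpha$ is the set of nodes with a nonconstant factor, and the *degree* $|\alpha|$ is its size.

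Write $F=\sum_\alpha\hat F(\alpha)\chi_\alpha$ and $W_k(F)=\sum_{|\alpha|=k}\hat F(\alpha)^2$. The forecast $Z_F=\mathbb E[F\mid U,\omega_U]$ keeps exactly the terms supported in $U$. Hence
$$\operatorname{Var}Z_F=\sum_{k\ge1}\rho^kW_k(F)\le\rho\operatorname{Var}F. \tag{2}$$
This also holds for functions of independent thresholds.

**Sums of trees.** A decision tree adaptively queries coordinates of $\omega$. Given its *transcript*, the sequence of queries and answers, the unqueried coordinates keep their product distribution.

A *sum of trees* is a function $F=\sum_jw_jf_j$, where $w_j\geq0$ and $f_j\in\{0,1\}$ is the output of a tree with query set $J_j$. Its *load* is
$$\max_v\sum_jw_j\Pr[v\in J_j].$$
The sum is *ordered* if there is one linear order of $V$ that every query sequence follows.

**Reverse searches.** The search from $x$ lists, one at a time, the nodes that have a live path of length at most $\tau$ to $x$. Immediately after listing a node $v$ at distance less than $\tau$, it queries $\omega_v$.

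In general we list nodes in breadth-first order. If the graph is acyclic, we instead use a fixed order in which the head of every edge precedes its tail. All other nodes on a path from $v$ to $x$ then precede $v$. The earlier answers therefore determine whether $v$ should be listed, and at what distance.

**Lemma 3.1.** *$R$ is a sum of trees with mean $I$ and load at most $M$. On an acyclic graph the sum is ordered.*

*Proof.* Give the search from $x$ weight $w(x)$. Stop it with output $1$ as soon as it lists a node of $T$, and otherwise output $0$. Nodes of $T$ are never queried. Any other node $v$ is queried only if it reaches $x$ within $\tau-1$ steps, so its total query weight is at most $I^{\tau-1}(v)$. ∎

## 4 Variance Bounds

### 4.1 Variance upper bound

The following lemma is proved in Appendix A. That appendix also includes a short proof of (1) for all independent live-edge models.

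**Lemma 4.1.** *Let $F$ be a sum of trees with mean $\mu$ and load at most $L$. For every $k\geq1$ we have $W_k(F)\le kL\mu$. If the sum is ordered, then $W_k(F)\le L\mu$.*

**Theorem 4.2 (Variance Upper Bound).** *In every independent live-edge model,*
$$\operatorname{Var}Z(T)\le\rho\min\{\tau,\eta^{-2}\}\,IM .$$
*If the graph is acyclic, then*
$$\operatorname{Var}Z(T)\le(\rho+\rho^2+\dots+\rho^\tau)\,IM .$$

*Proof.* The first bound follows from (1), (2), Lemmas 3.1 and 4.1, and the identity $\sum_kk\rho^k=\rho/\eta^2$.

In the acyclic case, each $W_k(R)$ with $k\ge1$ is at most $IM$, and their sum is at most $\tau IM$. Since $\rho^k$ is nonincreasing, the sum in (2) is largest when the first $\tau$ of them equal $IM$. ∎

### 4.2 Variance lower bound

Let $\mathcal L(d,\tau)$ be the LT model with layers $0,\dots,\tau$ of $d$ nodes each. Every node outside layer $0$ has an edge of weight $1/d$ from each node of the preceding layer. Nodes in the last layer have weight $1$, and the others have weight $0$. Every node has influence $1$.

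**Theorem 4.3 (Variance Lower Bound).** *For every $\rho$ and $\tau$, the factor $\rho+\dots+\rho^\tau$ is best possible, both for acyclic LT models and for acyclic IC models.*

*Proof.* In $\mathcal L(d,\tau)$, a node $v$ outside the last layer satisfies $Z(v)=\sum_u\xi_uZ(u)$, where $u$ ranges over the next layer. Here $\xi_u$ is the indicator that $(v,u)$ is live if $u\in U$, and is $1/d$ otherwise.

The $\xi_u$ are independent of one another and of the forecasts $Z(u)$ in that layer. They have mean $1/d$ and variance $\rho(1-1/d)/d$. Also, $\sum_uZ(u)=d$ always. Thus
$$\operatorname{Var}Z(v)=\rho(1-1/d)\,(1+\operatorname{Var}Z(u)).$$
For a single seed $v$ in layer $0$ we have $I=M=1$, and
$$\operatorname{Var}Z(v)=\sum_{k=1}^\tau\rho^k(1-1/d)^k . \tag{3}$$

For IC, seed the root of a complete $d$-ary tree of depth $\tau$. Use edge probabilities $1/d$, weight $1$ on the leaves and weight $0$ elsewhere. Again $I=M=1$. The subtrees are independent, so the forecast variance at height $t$ satisfies $V_0=0$ and
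$$V_t=(\rho+\eta/d)V_{t-1}+\rho(1-1/d).$$
In both constructions, let $d\to\infty$. ∎

## 5 Tail Bounds

A variance bound leaves open the possibility that a few of the $n$ nodes have very large forecasts. The next theorem rules this out. Its proof is in Appendix B.

**Theorem 5.1 (Tail Bounds).** *Let $F$ be a sum of trees with mean $\mu$ and load at most $L$, and let $0<\rho<1$. For every integer $m\geq1$,*
$$\big(\mathbb E(Z_F-\mu)^{2m}\big)^{1/2m}\le\frac{16m^2}{\eta}\sqrt{L\mu}+\frac{128m^4}{\eta^2}L. \tag{4}$$
*If the sum is ordered, then for $|\lambda|L\le\eta/16$,*
$$\ln\mathbb E\, e^{\lambda(Z_F-\mu)}\le 8\lambda^2L\mu/\eta. \tag{5}$$

By Lemma 3.1, the theorem applies to $Z(T)$ with $\mu=I$ and $L=M$. Neither bound depends otherwise on $\tau$ or $n$.

## 6 Maximization with a Forecast

A union bound over seed sets would lose factors of $s$. We avoid this by stopping the searches at a suitable random set, which lowers their load.

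**Theorem 6.1.** *In every independent live-edge model, for all $\tau$, $s$ and $0<\rho<1$,*
$$\mathrm{Gain}_s=O(\eta^{-2}\log^4n).$$
*If the graph is acyclic, then $\mathrm{Gain}_s\le3+16\eta^{-1}\ln n$.*

*Proof.* For a node $u$ and a set $A$ with $|A|<s$, let $F_{u,A}$ be the total weight of the nodes $x$ whose search lists $u$ before listing any node of $A$. This is zero when $u\in A$. In every simulation,
$$R^\tau(S)\le R^\tau(A)+\sum_{u\in S}F_{u,A}. \tag{6}$$

Put $L=\mathrm{OPT}_s/s$. Draw $u_1,\dots,u_s$ independently from any distribution on nodes, and let $A_i=\{u_j:j\ne i\}$. A node $x$ contributes to at most one $F_{u_i,A_i}$, and only if it is reached from $\{u_1,\dots,u_s\}$. By symmetry, $\mathbb E F_{u_1,A_1}\le L$. Since $A_1$ is independent of $u_1$, the minimax theorem gives a distribution $\pi$ on sets $A$ such that
$$F_u:=\sum_A\pi(A)F_{u,A}\quad\text{satisfies}\quad\mathbb E F_u\le L\quad\text{for every }u.$$

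Each $F_u$ is a sum of trees indexed by pairs $(x,A)$, with weights $w(x)\pi(A)$. The tree runs the search from $x$ and stops on listing a node of $A$. The total query weight of a node $v$ is at most $\mathbb E F_v$, so the load is also at most $L$. On an acyclic graph the sum is ordered.

Average (6) over $A\sim\pi$ and take forecasts. This gives
$$\mathbb E\max_{|S|\le s}Z(S)\le\mathrm{OPT}_s+s\,\mathbb E\max_uZ_{F_u}.$$
By (4), the last expectation is at most $L+144\,n^{1/2m}m^4L/\eta^2$. Take $m=\lceil\ln n\rceil$. In the ordered case, (5) bounds it by $L+(\ln n)/\lambda+8\lambda L^2/\eta$. Take $\lambda=\eta/(16L)$. ∎

The factor $\eta^{-1}$ is necessary. In $\mathcal L(d,\tau)$ the forecasts in layer $0$ sum to $d$, so their maximum is at least $\sum_vZ(v)^2/d$. Hence $\mathrm{Gain}_1\ge1+\operatorname{Var}Z(v)$. By (3), taking $d=\tau=\lceil1/\eta\rceil$ gives gain $\Omega(1/\eta)$. For $\rho=1$, taking $d=\tau$ gives gain $\Omega(\tau)=\Omega(\sqrt n)$.

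## 7 Threshold Simulations

When the observer sees thresholds, the factor $\tau$ returns and the gain can be polynomial. The following theorem is proved in Appendix C.

**Theorem 7.1.** *Consider threshold simulations of LT models, with $0<\rho\le1$.*

1. *For every $\tau$, the supremum of $\operatorname{Var}Z(T)/(IM)$ is $\rho\tau$. It is approached on acyclic graphs.*
2. *For infinitely many $n$, there is an acyclic model with $\mathrm{Gain}_1\ge n^{\rho/48}/3$.*

Both constructions use $\mathcal L(d,\tau)$, where the difference is easy to see. Learning which neighbor a node follows says little unless the observer also knows whether that neighbor will be active. Live-edge information is therefore useful only along unbroken chains of observed nodes. A low threshold is informative on its own.

## 8 Oracles from Dependent Simulations

The averaging oracle of [11] estimates $I$ by the mean reachability in $\ell$ independent simulations. Its variance is at most $\tau IM/\ell$. Lemma 4.1 shows that far less fresh randomness achieves the same accuracy.

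**Corollary 8.1.** *Start from a random live-edge simulation. Obtain each subsequent one by redrawing each node independently with probability $\eta>0$. The mean reachability over $\ell$ consecutive simulations is unbiased and has variance at most*
$$\big(\tau+4\sqrt\tau/\eta\big)\,IM/\ell .$$
*On an acyclic graph, $4\sqrt\tau$ can be replaced by $2(1+\ln\tau)$.*

*Proof.* The covariance at lag $j$ is $\sum_{k\ge1}\rho^{jk}W_k(R)$. Since $\rho^k/(1-\rho^k)\le1/(k\eta)$, the variance is at most
$$\frac1\ell\sum_{k\ge1}\Big(1+\frac{2}{k\eta}\Big)W_k(R).$$
Use Lemma 4.1 for $k\le\sqrt\tau$ and (1) for the remaining terms to get $\sum_kW_k(R)/k\le2\sqrt\tau\,IM$. On an acyclic graph this sum is at most $IM\sum_{k\le\tau}1/k$, as in the proof of Theorem 4.2. ∎

So redrawing only a $1/\sqrt\tau$ fraction of the nodes each time costs a factor of $5$ in the variance bound.

Stored simulations can also be recombined. Given $\ell$ independent live-edge simulations, form the model in which each node independently picks one of its $\ell$ recorded edge sets uniformly at random. Let $\hat I$ be the influence of $T$ in this model.

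**Corollary 8.2.** *For $\ell\ge2$, the estimate $\hat I$ is unbiased and $\operatorname{Var}\hat I\le\frac{\ell}{(\ell-1)^2}IM$.*

*Proof.* To obtain $\hat I$ from the expansion of $R$, replace each factor of each $\chi_\alpha$ by its sample mean. The resulting products are orthogonal and have squared norm $\ell^{-|\alpha|}$. Thus $\mathbb E\hat I=I$, and the variance is the sum in (2) with $\rho=1/\ell$. ∎

One simulation can have variance arbitrarily close to $\tau IM$. Two recombined simulations always have variance at most $2IM$.

## Conclusion

The factor $\tau$ in the variance of reachability cannot be predicted from live edges once a constant fraction of the nodes is hidden. It can be predicted from any constant fraction of the thresholds.

Some quantitative gaps remain. On graphs with cycles, our variance bound is tight up to a factor $1/\eta$, and we do not know whether the acyclic bound holds there too. We also do not know whether $\log^4n$ in Theorem 6.1 can be reduced to $\log n$. Our proofs use additive node weights and do not cover the general submodular utilities considered in [11].

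## Appendix A. Variance upper bound: Proof of Lemma 4.1

### A.1 General sums

This subsection follows [12]. For a function $g$ and a tree $j$, let $g^{\rm out}_j$ be the sum of the terms $\hat g(\alpha)\chi_\alpha$ whose support avoids the random set $J_j$. Put $g_j^{\rm in}=g-g_j^{\rm out}$. Since the unqueried coordinates keep their distribution,
$$\mathbb E[g^{\rm out}_jh^{\rm out}_j\mid\text{transcript}]=\sum_{\alpha:\ \operatorname{supp}\alpha\cap J_j=\emptyset}\hat g(\alpha)\hat h(\alpha). \tag{7}$$

Suppose every term of $g$ has degree $k$. Given the transcript, $g^{\rm in}_j$ has degree less than $k$ in the unqueried coordinates, so it is orthogonal to $g^{\rm out}_j$. Therefore
$$\|g^{\rm in}_j\|^2=\|g\|^2-\|g^{\rm out}_j\|^2=\sum_\alpha\hat g(\alpha)^2\Pr[\operatorname{supp}\alpha\cap J_j\ne\emptyset].$$
A union bound over the support gives
$$\sum_jw_j\|g_j^{\rm in}\|^2\le kL\|g\|^2. \tag{8}$$

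Now let $g$ be the degree-$k$ part of $F$, with $k\geq1$. Then $g^{\rm out}_j$ has mean zero given the transcript. By Cauchy–Schwarz and (8),
$$W_k(F)=\mathbb E[Fg]=\sum_jw_j\mathbb E[f_jg_j^{\rm in}]\le\sqrt{\mu}\,\sqrt{kL\,W_k(F)} .$$
This proves the first claim.

### A.2 Ordered sums

Let $|\alpha|=k\ge1$, and let $v$ be the first node of its support. Whether tree $j$ queries $v$ is determined by the earlier coordinates $\omega_{<v}$. Define
$$D_{j,\alpha}=\mathbb E[f_j\chi_\alpha\mid\omega_{<v}].$$
This vanishes when $v$ is not queried, because $f_j$ then does not depend on $\omega_v$. Cauchy–Schwarz gives
$$\hat F(\alpha)^2=\Big(\sum_jw_j\mathbb E[\mathbf 1_{v\in J_j}D_{j,\alpha}]\Big)^2\le L\sum_jw_j\mathbb E D_{j,\alpha}^2 .$$

By Parseval, $\mathbb E D_{j,\alpha}^2$ is the sum of $\hat f_j(\beta)^2$ over those $\beta$ that agree with $\alpha$ at $v$ and at all later nodes. A given $\beta$ occurs for at most one $\alpha$ of degree $k$, namely the one formed by its last $k$ nonconstant factors. Summing over $\alpha$ yields $W_k(F)\le L\sum_jw_j\|f_j\|^2=L\mu$. ∎

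### A.3 The total variance

We prove (1) by the hybrid argument of [10]. Let $\Delta_v(\omega)\geq0$ be the decrease in $R$ when all live edges into $v$ are deleted. For each reached node, fix a live path to it from $T$ of length at most $\tau$. The node can be lost only if $v$ is the head of an edge on that path. Hence $\sum_v\Delta_v\le\tau R$.

Let $f_x$ be the output of the tree for $x$ in Lemma 3.1, and let $v_1,\dots,v_K$ be its queries on $\omega$. Obtain $\omega^i$ from $\omega$ by replacing coordinates $v_1,\dots,v_i$ with those of an independent simulation.

The first $i$ answers determine whether $K>i$ and, if so, determine $v_{i+1}$. Given these answers, $\omega^i$ has the original product distribution. Likewise, $\omega^K$ has that distribution given the whole transcript. Since $R$ is monotone in the live edges,
$$\operatorname{Cov}(f_x,R)=\mathbb E\big[f_x\,(R(\omega^0)-R(\omega^K))\big]\le\mathbb E\sum_{i<K}\Delta_{v_{i+1}}(\omega^i)=\sum_v\Pr[v\in J_x]\,\mathbb E\Delta_v .$$
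Multiply by $w(x)$ and sum over $x$ to get $\operatorname{Var}R\le M\sum_v\mathbb E\Delta_v\le\tau IM$. ∎

## Appendix B. Tail bounds: Proof of Theorem 5.1

To prove (4), we show that multiplication by $Z_F-\mu$ is bounded from each of a sequence of weighted norms to the next. We then apply it $m$ times to the constant function $1$.

### B.1 A bilinear bound

For $b>1$ define
$$\|g\|_b^2=\sum_\alpha b^{|\alpha|}\hat g(\alpha)^2,\qquad \kappa=\sum_{k\geq1}kb^{-k}=\frac{b}{(b-1)^2}\le\frac1{\ln^2b},$$
and put $B=2\sqrt{\kappa L\mu}+2\kappa L$.

**Lemma B.1.** *For all functions $g,h$ of $\omega$, we have $|\mathbb E[(F-\mu)gh]|\le B\|g\|_b\|h\|_b$.*

*Proof.* Apply (8) to each degree, and then use the triangle inequality and Cauchy–Schwarz:
$$\Big(\sum_jw_j\|g^{\rm in}_j\|^2\Big)^{1/2}\le\sum_k\sqrt{kL\,W_k(g)}\le\sqrt{\kappa L}\,\|g\|_b. \tag{9}$$

Let $\phi_j=f_j-\mathbb E f_j$. It is determined by the transcript and satisfies $|\phi_j|\le1$. Also $\sum_jw_j\|\phi_j\|^2\le\mu$. In $\sum_jw_j\mathbb E[\phi_jgh]$, split both $g$ and $h$ into their two parts.

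*Two in-parts.* By (9), the contribution has absolute value at most $\kappa L\|g\|_b\|h\|_b$.

*One part of each kind.* By (7), $\|\phi_jg_j^{\rm out}\|\le\|\phi_j\|\,\|g\|$, and similarly for $h$. With (9), each of the two mixed contributions is at most $\sqrt{\kappa L\mu}\,\|g\|_b\|h\|_b$ in absolute value.

*Two out-parts.* By (7) and $\mathbb E\phi_j=0$,
$$\mathbb E[\phi_jg_j^{\rm out}h_j^{\rm out}]=-\mathbb E\Big[\phi_j\sum_{\operatorname{supp}\alpha\cap J_j\ne\emptyset}\hat g(\alpha)\hat h(\alpha)\Big].$$
The contribution thus has absolute value at most $L\sum_\alpha|\alpha|\,|\hat g(\alpha)\hat h(\alpha)|$. Since $k\le\kappa b^k$, this is at most $\kappa L\|g\|_b\|h\|_b$. ∎

### B.2 Proof of the moment bound

We now consider functions of $(U,\omega)$. Put $e_v=(\mathbf 1_{v\in U}-\rho)/\sqrt{\rho\eta}$ and $e_A=\prod_{v\in A}e_v$. Every such function has a unique expansion $g=\sum_Ae_A\,g_A(\omega)$. For $a>0$ let
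$$\|g\|_{a,b}^2=\sum_Aa^{|A|}\|g_A\|_b^2 .$$
The $e_A$ are orthonormal, and $F$ does not depend on $U$. Lemma B.1 and Cauchy–Schwarz therefore give
$$|\mathbb E[(F-\mu)gh]|\le B\sum_A\|g_A\|_b\|h_A\|_b\le B\|g\|_{a,b}\|h\|_{1/a,b}. \tag{10}$$

Call a function *observable* if it depends only on $(U,\omega_U)$. At a single node, the observable functions have the orthonormal basis
$$1,\qquad e_v,\qquad \rho^{-1/2}\mathbf 1_{v\in U}\,\chi(\omega_v)=(\sqrt\rho+\sqrt\eta\,e_v)\,\chi(\omega_v),$$
where $\chi$ ranges over the nonconstant basis functions. Their products $\psi$ form an orthonormal basis of all observable functions.

Distinct products $\psi$ involve disjoint sets of the functions $e_A\chi_\alpha$, so they are also orthogonal for every weighted norm. If $\psi$ has $r$ factors of the second kind and $k$ of the third, then
$$\|\psi\|_{a,b}^2=a^r\big(b(\rho+\eta a)\big)^k. \tag{11}$$

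Choose
$$b=e^{\eta/(8m^2)},\qquad a_i=1+\frac{m-i}{2m^2}\quad(0\le i\le m).$$
For $i<m$ write $t=a_i-1\le1/(2m)$. Using $1/(1+t)\le1-t+t^2$, we get
$$(\rho+\eta a_{i+1})(\rho+\eta/a_i)\le\exp\Big(\eta\Big(t^2-\frac1{2m^2}\Big)\Big)\le b^{-2}.$$
Since also $a_{i+1}\le a_i$, equation (11) implies that every $\psi$ satisfies
$$\|\psi\|_{a_{i+1},b}\,\|\psi\|_{1/a_i,b}\le1. \tag{12}$$

Let $g$ be observable, and expand $y=(Z_F-\mu)g=\sum_\psi y_\psi\psi$. Take
$$h=\sum_\psi\|\psi\|_{a_{i+1},b}^2\,y_\psi\,\psi .$$
By (12), $\|h\|_{1/a_i,b}\le\|y\|_{a_{i+1},b}$. Since $gh$ is observable, (10) gives
$$\|y\|_{a_{i+1},b}^2=\mathbb E[yh]=\mathbb E[(F-\mu)gh]\le B\|g\|_{a_i,b}\|y\|_{a_{i+1},b}.$$
Hence $\|(Z_F-\mu)g\|_{a_{i+1},b}\le B\|g\|_{a_i,b}$.

Start from $g=1$ and iterate $m$ times. The final norm $\|\cdot\|_{1,b}$ dominates the ordinary $L^2$ norm, so $\mathbb E(Z_F-\mu)^{2m}\le B^{2m}$. Substituting $\kappa\le64m^4/\eta^2$ proves (4). ∎

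### B.3 Proof of the exponential bound

Rescale the weights so that $L=1$. Put $c=8/\eta$ and $\Phi(y)=y+cy^2$. Since $|\lambda|\le1/(2c)$, the function $\Phi$ is $2$-Lipschitz between $0$ and $\lambda$.

Allow the trees to have real outputs $g_j$ between $0$ and $\lambda$. We claim that every ordered sum $G=\sum_jw_jg_j$ of load at most $1$ satisfies
$$\mathbb E\,e^{Z_G}\le\exp\Big(\sum_jw_j\mathbb E\Phi(g_j)\Big). \tag{13}$$
Taking $g_j=\lambda f_j$ then gives (5).

We use induction on the number of nodes. With no nodes, (13) follows from $y\le\Phi(y)$. Otherwise let $v$ be the last node. Fixing $\omega_v$, or averaging the outputs over it, leaves an ordered sum on the other nodes with load at most $1$. These two operations correspond to $v\in U$ and $v\notin U$.

Consider the pairs $z=(j,\omega_{<v})$ for which tree $j$ queries $v$. Give each the mass $\nu(z)=w_j\Pr[\omega_{<v}]$. The total mass is at most $1$. Let $Y_z$ be the output as a function of $\omega_v$, and let $X_z=\Phi(Y_z)-\mathbb E\Phi(Y_z)$.

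Note that $\Phi(\mathbb E Y_z)-\mathbb E\Phi(Y_z)=-c\operatorname{Var}Y_z$. By induction, the left side of (13) divided by the right side is at most
$$\rho\,\mathbb E\exp\Big(\sum_z\nu(z)X_z\Big)+\eta\exp\Big(-c\sum_z\nu(z)\operatorname{Var}Y_z\Big).$$
By convexity of the exponential, this is at most
$$1+\sum_z\nu(z)\Big[\rho\,(\mathbb E e^{X_z}-1)+\eta\,(e^{-c\operatorname{Var}Y_z}-1)\Big].$$

We have $\mathbb E X_z=0$ and $|X_z|\le1$, so $\mathbb E e^{X_z}-1\le\mathbb E X_z^2\le4\operatorname{Var}Y_z$. We also have $c\operatorname{Var}Y_z\le1$, so $\eta(e^{-c\operatorname{Var}Y_z}-1)\le-4\operatorname{Var}Y_z$. Every bracket is therefore nonpositive, which proves (13). ∎

## Appendix C. Threshold constructions: Proof of Theorem 7.1

Seed $\mathcal L(d,\tau)$ in layer $0$, and let $N_t$ be the number of nodes activated in layer $t$. A node $v$ in layer $t\ge1$ is activated exactly when $\theta_v\le N_{t-1}/d$. Thus $N_t$ is a martingale whose increments have variance at most $d/4$, and $R=N_\tau$.

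### C.1 Variance

The upper bound follows from (1) and (2), because $R$ has the same distribution in the two kinds of simulation.

For the lower bound, fix a rational $\gamma\in(0,1)$ and seed $\gamma d$ nodes, where $d\to\infty$ through values with $\gamma d$ an integer. Then $I=\gamma d$ and $M=1$.

For $v$ in layer $t\ge1$, let $Y_v=\mathbf 1[\theta_v\le\gamma]-\gamma$. The states of the other nodes in that layer are independent of $\theta_v$. Together with the martingale property, this gives
$$\mathbb E[RY_v]=\mathbb E[N_tY_v]=\mathbb E\min\{N_{t-1}/d,\gamma\}-\gamma^2=\gamma(1-\gamma)-o(1).$$
The last step uses $\operatorname{Var}(N_{t-1}/d)\le\tau/(4d)$.

Let $Y$ be the sum of $Y_v$ over the observed nodes outside layer $0$. It is known to the observer and has variance $\rho\tau d\gamma(1-\gamma)$. By Cauchy–Schwarz,
$$\operatorname{Var}Z(T)\ge\frac{\operatorname{Cov}(R,Y)^2}{\operatorname{Var}Y}=(1-\gamma-o(1))\,\rho\tau IM .$$
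Letting $\gamma\to0$ proves the first claim.

### C.2 Gain

Take $d=16\tau$ and a single seed in layer $0$, with forecast $Z$. Run two simulations that share their thresholds on $U$ and are otherwise independent. Let their counts be $N_t$ and $N_t'$, and put
$$q_t=\mathbb E[N_tN'_t],\qquad r_t=\mathbb E[N_t^2N_t'].$$
Then $q_0=r_0=1$ and $\mathbb E Z^2=q_\tau$.

Given counts $N,N'$ in one layer, the $d$ pairs of activation indicators $(X_i,X_i')$ in the next layer are independent. Both indicators equal $1$ with probability $p$, where
$$dp=\rho\min\{N,N'\}+\eta NN'/d\le\min\{N,N'\}.$$
It follows that
$$q_{t+1}=q_t+\rho\big(\mathbb E\min\{N_t,N_t'\}-q_t/d\big)\ge q_t. \tag{14}$$

Next consider the conditional expectation of $\sum_{i,j,k}X_iX_jX'_k$. Distinct indices contribute at most $N^2N'$. The case $i=j\ne k$ contributes at most $NN'$. The two other cases with exactly two equal indices each contribute at most $N\,dp\le NN'$. Three equal indices contribute $dp\le NN'$.

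Hence $r_{t+1}\le r_t+4q_t$. Since $q_t$ is nondecreasing, $r_t\le4(t+1)q_t$. Cauchy–Schwarz and symmetry now give
$$q_t^2\le\mathbb E\min\{N_t,N_t'\}\cdot\mathbb E\big[N_tN_t'\max\{N_t,N_t'\}\big]\le2r_t\,\mathbb E\min\{N_t,N_t'\}.$$
Thus $\mathbb E\min\{N_t,N_t'\}\ge q_t/(8(t+1))$. For $t<\tau$ we have $d\ge16(t+1)$, so (14) yields
$$\frac{q_{t+1}}{q_t}\ge1+\frac{\rho}{16(t+1)}\ge\Big(\frac{t+2}{t+1}\Big)^{\rho/16}.$$
Multiplying over $t$ gives $\mathbb E Z^2\ge(\tau+1)^{\rho/16}$.

Finally, take $d$ disjoint copies of the model. Then $n=d^2(\tau+1)\le256(\tau+1)^3$ and $\mathrm{OPT}_1=1$. Choose one node in layer $0$ of each copy. Their forecasts $Z_1,\dots,Z_d$ are independent, lie in $[0,d]$, and have mean $1$. With the convention $0/0=0$, independence and Jensen's inequality give
$$\mathrm{Gain}_1\ge\mathbb E\frac{\sum_iZ_i^2}{\sum_iZ_i}\ge d\,\mathbb E\frac{Z_1^2}{d+\sum_{i>1}Z_i}\ge\frac{\mathbb E Z^2}{2}\ge\frac12\Big(\frac n{256}\Big)^{\rho/48}\ge\frac{n^{\rho/48}}3 .$$
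This proves the second claim. ∎
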